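# Fast and noisy gates recover independent, strongly convex tasks from any initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Animals sort a continuous stream of experience into recurring tasks without being told what those tasks are. Sandbrink et al. (2024) found in simulations that a gated linear network can do the same when its gates are fast, nonnegative and bounded. We prove a global guarantee for such a network when its gates are also *noisy*. We study joint descent on population losses, with gates that sum to one, a weak nonnegativity penalty, and small weight noise and decay. Tasks recur in blocks, and the timescales of gates, blocks and weights are separated by polynomial factors. The tasks may be any smooth, strongly convex losses with affinely independent minimizers. With exactly one path per task, and from every initialization, each path learns one task and the gates learn to select it, up to an error set by the gate noise. The guarantee holds on average over time, for every horizon beyond a polynomial one. Interleaved training has the opposite effect and drives all paths to a single compromise. The proof shows that gate noise creates a free energy in which misfitting a task, or sharing a path between two tasks, is always unstable. Weight decay alone lacks this property, even for orthonormal teachers.

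## 1 Introduction

A learner in a changing world must work out which task it is facing and how to perform it. Each answer depends on the other. Humans solve this circular problem routinely, and often solve it better when tasks arrive in blocks than when they are shuffled (Flesch et al., 2018).

For modular neural networks, the same circularity is an obstacle. Several modules can crowd onto one task while another task goes unserved, and tasks can be smeared across modules at no cost in loss. Sandbrink et al. (2024) proposed that neuron-like gates and a blocked curriculum overcome this identification problem. In their Neural Task Abstraction (NTA) model, fast gates combine slow weight modules, and both follow the gradient of one loss. Their simulations show modules aligning with tasks, and their analysis describes the feedback involved for two orthogonal tasks. It leaves open whether joint descent can be guaranteed to find the tasks.

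The task loss alone cannot provide such a guarantee, because any set of modules whose convex hull contains the tasks fits them perfectly. This paper shows that noise in the gates supplies the missing preference. Our results assume smooth, strongly convex tasks and the small-noise, separated-timescale regime of Theorem 1.

- We prove that **the network identifies the tasks in polynomial time from every initialization**, given affinely independent tasks and exactly one path per task. It receives no task labels or boundaries.
- We prove that **gating alone comes to solve all tasks** whenever there are at least as many paths as tasks, with no independence assumption.
- We prove that **interleaving erases these abstractions**, even from a perfectly specialized start.
- We show that **weight decay without gate noise has unspecialized local minima**.
- We extend identification to **two-layer fully-connected linear networks** whose second-layer rows obey the gate dynamics.

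## 2 Related work

Mixture models with the correct number of components are hard to train by descent. For three or more Gaussians, the population likelihood can have bad local maxima (Jin et al., 2016). Recent global guarantees use order $M\log M$ components for $M$ well-separated clusters, so that random initialization covers each cluster (Zhou et al., 2025; Candocia et al., 2026). Others design separate losses for gates and experts (Makkuva et al., 2020). In continual learning, Li et al. (2025) analyze surplus experts routed by a task signal in the input, and Peng and Risteski (2022) use known task boundaries and projected updates. Our setting differs from these in that the only cue is the persistence of a task over time. To our knowledge, ours is the first global, polynomial-time identification guarantee for joint descent in this setting.

Noisy fast units can sample a posterior while slow weights climb the corresponding likelihood (Fang et al., 2022). For latent variables on a simplex, Wu et al. (2022) relate that likelihood to minimum-volume enclosing simplices, including the hinge-penalized formulation of Bioucas-Dias (2009). We use both ideas. The global minimum-volume solution is known to identify the vertices under suitable conditions (Lin et al., 2015), and special-purpose algorithms find vertices that occur in the data (Arora et al., 2012). To analyze the network's own dynamics, we must control all approximate local minima, including collapsed configurations and those that do not fit the tasks. Our first-order identity is a noisy analogue of Klee's (1986) facet-centroid condition.

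Whittington et al. (2023) derive modular representations as global optima under nonnegativity and energy costs, whereas Section 6 concerns local optima. Our dynamical argument adapts stochastic averaging (Khasminskii, 1968) and noise-driven escape from saddles (Ge et al., 2015). Filtering the gradient by the Hessian spectrum follows an idea of Zhang et al. (2017).

## 3 Approach

### 3.1 Setting

There are $M$ tasks. Task $m$ has frequency $\pi_m>0$, with $\sum_m\pi_m=1$, and a loss $\ell_m\in C^4(\mathbb R^D)$ with minimum value zero at its *teacher* $w_m^\star$. A single number $\Gamma\ge2$ bounds the conditioning of the problem:

$$I\preceq\nabla^2\ell_m\preceq\Gamma I,\qquad \|\nabla^3\ell_m\|,\ \|\nabla^4\ell_m\|,\ \|w_m^\star\|\le\Gamma .$$

The linear teacher-student problem with white inputs gives the *squared loss* $\ell_m(w)=\frac12\|w-w_m^\star\|^2$. After rescaling, the assumptions also cover regression with task-dependent, nonsingular input covariances, and ridge-regularized classification on bounded nonlinear features.

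A *blocked* curriculum consists of rounds of length $\tau_B$. In each round, task $m$ occupies one block of length $\pi_m\tau_B$. The order is fixed in advance and may vary between rounds. The *interleaved* curriculum presents the loss $\sum_m\pi_m\ell_m$ at all times. We write $\bar w$ for its minimizer.

### 3.2 Model

The network has $P\ge2$ *students*, the columns $w^p$ of $W\in\mathbb R^{D\times P}$. Its gates $c$ lie in $\mathcal H=\{c\in\mathbb R^P:\mathbf 1^\top c=1\}$, and it acts through the effective weights $Wc$. Let $\mathcal H_0=\{\xi:\mathbf 1^\top\xi=0\}$, with orthogonal projection $\Pi$. Matrix norms are Frobenius norms. During task $m$, the loss is

$$\mathcal L=\ell_m(Wc)+\lambda\sum_p\max(0,-c_p)+\frac\omega2\|W\|^2 .$$

Both layers follow its gradient, with independent Brownian noise:

$$dW=-\frac{\nabla_W\mathcal L}{\tau_w}\,dt+\sigma\sqrt{\frac2{\tau_w}}\,dB,\qquad dc=-\frac{\Pi\nabla_c\mathcal L}{\tau_c}\,dt+\sqrt{\frac{2T}{\tau_c}}\,\Pi\,dB'. \tag{1}$$

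The hinge penalty and the weight cost both appear in Sandbrink et al. (2024). We replace their norm penalty by the constraint $c\in\mathcal H$, and we add the noise. The hinge is scaled with the gate temperature $T$:

$$\lambda=\Lambda T,\qquad \frac{2P}{\min_m\pi_m}\le\Lambda\le\Gamma . \tag{2}$$

In particular, $\Gamma$ is taken large enough to bound $P$, $M$ and every $1/\pi_m$.

## 4 Task abstractions emerge from every initialization

We use two conditions on the number of paths.

**Enough paths.** Either $M\le P$, or the losses are squared and the teachers lie in an affine subspace of dimension at most $P-1$.

**Matched paths.** The first $P$ teachers, $Y=[w_1^\star,\dots,w_P^\star]$, satisfy $\|Y\xi\|\ge\|\xi\|/\Gamma$ on $\mathcal H_0$. Either $M=P$, or the losses are squared and all other teachers are convex combinations of these.

Matched paths are always enough. In the matched case, write $w_m^\star=Yz_m$ with $z_m$ a probability vector, so that $z_m=e_m$ for $m\le P$. The distance from a perfect abstraction is

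$$d_m(W,c)=\min_{\alpha}\sum_{p=1}^P\Big(\|w^{\alpha(p)}-w_p^\star\|^2+\big(c_{\alpha(p)}-(z_m)_p\big)^2\Big),$$

where $\alpha$ ranges over permutations of the paths. Let $m(t)$ be the current task. For a horizon $t_*$ consisting of whole rounds, write $\langle X\rangle=t_*^{-1}\int_0^{t_*}\mathbf E X_t\,dt$, where $\mathbf E$ averages over the noise.

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the setting of Section 3, start from any state with $\|W_0\|,\|c_0\|\le R$, where $R\ge1$. Suppose that*

$$0<T\le\Gamma^{-C},\quad 0<\omega\le T^2,\quad 0<\sigma\le\Big(\frac{\omega}{DR}\Big)^{C},\quad \frac{\tau_c}{\tau_B},\ \frac{\tau_B}{\tau_w}\le\sigma^{24}. \tag{3}$$

*Then the following hold for every horizon $t_*\ge\tau_w/\sigma^3$.*

*(a) **Flexibility.** With a blocked curriculum and enough paths, $\langle\ell_{m(t)}(W_tc_t)\rangle\le\Gamma^CT$.*

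*(b) **Identification.** With a blocked curriculum and matched paths, $\langle d_{m(t)}(W_t,c_t)\rangle\le\Gamma^CT$.*

*(c) **Collapse.** With the interleaved curriculum, $\big\langle\sum_p\|w^p_t-\bar w\|^2\big\rangle\le\Gamma^CT$.*

For a target error $\varepsilon\le1$, take $T=\varepsilon\Gamma^{-C}$ and equality in the other conditions. The required time, measured in units of the fastest timescale $\tau_c$, is then polynomial in $\Gamma$, $D$, $R$ and $1/\varepsilon$. The bounds hold for all longer horizons, although the weights remain plastic. Part (b) includes compositional tasks, for which the gates recover the mixing coefficients.

## 5 Mechanisms of learning with noisy gates

Throughout, $K$ denotes a quantity bounded by a fixed power of $\Gamma$, and $O(x)$ denotes a term of norm at most $Kx$. Likewise, $L$ is bounded by a fixed power of $DR/\omega$. Both may change from line to line. Their exponents do not depend on $C$, which is chosen last. The propositions in this section use the hypotheses of Theorem 1 and are proved in the Appendix.

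### 5.1 Fast gates reduce learning to descent on a free energy

For fixed weights and task, the gates equilibrate to the log-concave distribution

$$\mu_m(dc)=\frac{e^{-U_m(c)}\,dc}{Z_m(W)},\qquad U_m(c)=\frac{\ell_m(Wc)}T+h(c),\qquad h(c)=\Lambda\sum_p\max(0,-c_p)$$

on $\mathcal H$. Write $\mathbb E_m$ and $\operatorname{Var}_m$ for its expectation and variance, $\mathbb E=\sum_m\pi_m\mathbb E_m$, and $g=\nabla\ell_m(Wc)$. The free energy

$$\mathcal F(W)=-T\sum_m\pi_m\log Z_m(W)+\frac\omega2\|W\|^2$$

has derivatives

$$\nabla\mathcal F=\mathbb E[gc^\top]+\omega W, \tag{4}$$

$$\nabla^2\mathcal F[A,A]=\mathbb E\big[(Ac)^\top\nabla^2\ell_m(Wc)\,Ac\big]+\omega\|A\|^2-\frac1T\sum_m\pi_m\operatorname{Var}_m(g^\top Ac). \tag{5}$$

Call $W$ **stable** if

$$(1+\|W\|^2)\,\|\nabla\mathcal F(W)\|\le T^2\qquad\text{and}\qquad\nabla^2\mathcal F(W)\succeq-T^2I .$$

Every local minimum is stable. Call a function *moderate* if it is bounded by $L(1+\|W\|+\|c\|)^n$ for a fixed $n$.

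**Proposition 2.** *Under a blocked curriculum, $\langle\mathbf 1\{W_t\text{ is not stable}\}\rangle\le L\sigma$. Moreover, if the functions $f_m(W,c)$ are locally Lipschitz, and they and their gradients are moderate, then*

$$\Big|\big\langle f_{m(t)}(W_t,c_t)\big\rangle-\Big\langle\sum_m\pi_m\bar f_m(W_t)\Big\rangle\Big|\le L\sigma^3,\qquad\bar f_m(W)=\mathbb E_mf_m(W,c). \tag{6}$$

It remains to describe the stable weights.

### 5.2 Gate noise exposes any task that is poorly fit

The last term of (5) creates negative curvature when a task has both a large error and fluctuating gates. A bad configuration could be stable if the poorly fit task had its gates pinned while another task had paths to spare. The weak hinge rules this out. At a stable point, all tasks have comparable gate variance in every direction, so capacity left free by one task is explored by the others.

**Proposition 3.** *With enough paths, every stable $W$ satisfies $\mathbb E_m\|Wc-w_m^\star\|^2\le KT$ for all $m$.*

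### 5.3 Two tasks cannot share a path

Once the tasks are fit, the entropy of the gates favors students that span a simplex of small volume. Suppose that two tasks use the same path. We can move one task's gates toward that path and the other's away from it, adjusting the students so that both fits are preserved. This shrinks the simplex at second order, with almost no cost from the hinge.

**Proposition 4.** *With matched paths, every stable $W$ satisfies $\mathbb E_m\,d_m(W,c)\le KT$ for all $m$.*

### 5.4 Interleaving pulls the students together

Interleaving is the one-task curriculum with loss $\sum_m\pi_m\ell_m$ minus its minimum. This loss satisfies Section 3.1 with $\Gamma^2$ in place of $\Gamma$. With only one task, differences between students merely convert gate noise into error.

**Proposition 5.** *If $M=1$, every stable $W$ satisfies $\|W-w_1^\star\mathbf 1^\top\|\le KT$.*

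**Proof of Theorem 1.** Apply (6) to $\ell_m(Wc)$, to $d_m(W,c)$ and to $\|W-\bar w\mathbf 1^\top\|^2$, respectively. By Propositions 3–5, the averaged function is at most $KT$ at stable weights. The other times contribute at most $L\sqrt\sigma$, by Proposition 2, Cauchy–Schwarz and the moment bound (20). For $C$ large enough, (3) gives $L\sqrt\sigma\le T$. ∎

## 6 Weight decay without gate noise leaves unspecialized minima

Weight decay also favors small simplices, so one might expect it to do the job of gate noise. With instantaneous, noise-free gates, the objective is $\mathcal L_0(W)+\frac\omega2\|W\|^2$, where

$$\mathcal L_0(W)=\sum_m\pi_m\min_{c\in\mathcal H}\Big[\ell_m(Wc)+\lambda\sum_p\max(0,-c_p)\Big].$$

**Proposition 6.** *Let $q\ge3$ be a prime power and $M=P=D=q^2+q+1$. Take squared losses, orthonormal teachers and any fixed $\lambda>0$. As $\omega\downarrow0$, this objective has local minima converging to a configuration in which every task uses $q+1$ paths equally. In that configuration, no student has cosine similarity above $(q+2)^{-1/2}$ with any teacher.*

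The tasks and paths in these minima are arranged as the points and lines of a projective plane (Appendix C).

## 7 Gating emerges in a fully-connected network

Consider the network $x\mapsto W_2W_1x$ with white inputs, $P$ hidden units and $n$ outputs, trained on teacher matrices in a blocked curriculum. Put $W=W_1^\top$. Let each row of $W_2$ lie in $\mathcal H$ and follow the gate equation in (1) for its own squared error, with independent noise. Let $W$ follow the weight equation, with the gradient averaged over outputs. Regard row $i$ of teacher $m$ as a task of frequency $\pi_m/n$.

**Corollary 7.** *If these row tasks satisfy the hypotheses of Theorem 1(b), its conclusion holds, averaged over rows.*

For example, suppose the teachers contain exactly $P$ distinct rows, and these are affinely independent. Up to the stated error, each hidden unit learns one of them, and $W_2$ becomes a zero-one matrix selecting the rows of the current teacher. Rows shared between tasks are stored once.

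*Proof.* The moment bounds (20) and (21) hold as before. The proof of (6) concerns one gate vector and uses only those bounds on $W$, so it applies to each row. Averaging over rows gives the drift (4) for the row tasks. The remaining arguments are unchanged. ∎

## 8 Conclusions and future work

In the regime of Theorem 1, fast and noisy gates turn a blocked stream into one module per task, and an interleaved stream into a single compromise. This offers one mechanism for the advantage of blocked training in humans.

The guarantee has limits. It uses population gradients and strongly convex tasks. Identification requires the right number of paths, and each basic task must sometimes appear on its own. The polynomials have large, unoptimized degrees, so the theorem does not cover the moderate timescale ratios of the original simulations, nor their noise-free dynamics. Single-sample updates, an unknown number of tasks, and components seen only in combination are natural next questions.

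# Appendix

## Overview

Appendix A classifies the stable weights. Appendix B shows that the dynamics spend almost all their time there. Appendix C constructs the minima of Section 6. We use three published results.

1. **Moment comparison** (Borell, 1974). If $X$ has a log-concave law and $\nu$ is a seminorm, then $(\mathbb E\,\nu(X)^n)^{1/n}\le C_n\,\mathbb E\,\nu(X)$, with $C_n$ depending only on $n$.
2. **Mixing** (Ambrosio et al., 2009). Let $U$ be finite and convex, with $\mu\propto e^{-U}$ a probability measure. The solution of $dX=-\nabla U\,ds+\sqrt2\,dB$ started at $x$ satisfies $\mathrm{KL}(\operatorname{law}X_s\,\|\,\mu)\le\int\|x-y\|^2\mu(dy)/(2s)$.
3. **Existence** (Veretennikov, 1981). An equation with bounded measurable drift and nondegenerate additive noise has a unique strong solution. By localization, this applies to (1) up to explosion, which the estimates in B.1 exclude.

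## A The stable points of the free energy

### A.1 Basic estimates on the gates

Let $s_m=\mathbb E_mc$, $\bar c=\mathbf 1/P$ and $\theta_p=\mathbf 1\{c_p<0\}$. On $\mathcal H$ we have $h=\Lambda(\|c\|_1-1)/2$, and $-\Lambda\theta$ is a subgradient of $h$. The exponential decay of $e^{-h}$ justifies differentiating under the integral, so $\mathcal F\in C^4$. It also justifies integration by parts:

$$\mathbb E_m[f\,\partial_\xi U_m]=\mathbb E_m\partial_\xi f,\qquad\partial_\xi U_m=\frac{g^\top W\xi}T-\Lambda\theta^\top\xi,\qquad\xi\in\mathcal H_0. \tag{7}$$

Here $f$ is locally Lipschitz, and $f$ and its gradient grow at most polynomially.

Take $f=g^\top W\xi/T$ in (7). This gives

$$\mathbb E_m(\partial_\xi U_m)^2\le\Gamma\|W\xi\|^2/T+\Lambda\sqrt P\,\|\xi\|\,\mathbb E_m|\partial_\xi U_m|,$$

and hence

$$\mathbb E_m(\partial_\xi U_m)^2\le K\big(\|W\xi\|^2/T+\|\xi\|^2\big). \tag{8}$$

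Taking $f=u^\top(c-s_m)$ and applying Cauchy–Schwarz gives the Cramér–Rao bound

$$(u^\top\xi)^2\le K\operatorname{Var}_m(u^\top c)\,\big(\|W\xi\|^2/T+\|\xi\|^2\big). \tag{9}$$

Summing (7) over an orthonormal basis of $\mathcal H_0$ gives $\mathbb E_m[(c-x)^\top\nabla U_m]=P-1$ for every $x\in\mathcal H$. Convexity gives

$$(c-s_m)^\top\big(\nabla U_m(c)-\nabla U_m(s_m)\big)\ge\|W(c-s_m)\|^2/T$$

and

$$(c-\bar c)^\top\nabla U_m(c)\ge h(c)-\ell_m(W\bar c)/T. \tag{10}$$

Taking expectations, and using moment comparison for the first bound, we obtain

$$\big(\mathbb E_m\|W(c-s_m)\|^4\big)^{1/2}\le KT,\qquad\mathbb E_mh\le P+\ell_m(W\bar c)/T. \tag{11}$$

### A.2 A small gradient bounds the weights and balances the hinge

**Lemma 8.** *Let $W$ be stable. Put $N=\Lambda\mathbb E[c\theta^\top]$ and $a_p=\Lambda\mathbb E\max(0,-c_p)$. Then, for all $m$ and $p$,*

$$\|W\|\le K,\quad\mathbb E_m\|c\|^2\le K,\quad\mathbb E[gc^\top]=O(T^2),\quad\mathbb E[cc^\top]\succeq\frac TKI, \tag{12}$$

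$$N=(\mathbf 1-a)\mathbf 1^\top-I+O(T),\qquad\mu_m(c_p<0)\le\tfrac12. \tag{13}$$

*Proof.* Let $\Xi=\nabla\mathcal F$. Pairing (4) with $W$ gives $\mathbb E\,g^\top Wc\le1$. Strong convexity gives $g^\top Wc\ge\|Wc\|^2-\Gamma^2\|Wc\|$. Thus $\mathbb E\|Wc\|^2\le K$, and so $\|WN\|\le K$.

Apply (7) with $f=c$, average over tasks and use (4):

$$\xi+\frac\omega TW^\top W\xi+N\xi=\frac1T\Xi^\top W\xi\qquad(\xi\in\mathcal H_0). \tag{14}$$

Multiply by $W$. Since $I+\frac\omega TWW^\top\succeq I$, we get $\|W\xi\|\le\|WN\xi\|+T\|\xi\|$. Hence $\|W\Pi\|\le K$, and (14) becomes

$$(I+N)\Pi=O(T). \tag{15}$$

Now $\operatorname{tr}(N\Pi)=\Lambda\mathbb E\sum_p\theta_p(c_p-1/P)\le-\mathbb Eh$. Taking the trace of (15) therefore gives $\mathbb Eh\le K$, and moment comparison gives $\mathbb E_m\|c\|^2\le K$. It follows that $W\bar c=\mathbb E[Wc]-W\Pi\,\mathbb Ec=O(1)$, so $W=W\Pi+W\bar c\mathbf 1^\top=O(1)$. Equation (4) then gives $\mathbb E[gc^\top]=O(T^2)$.

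For the last bound in (12), write $u=\xi+x\mathbf 1$ with $\xi\in\mathcal H_0$. By (9), $\mathbb E(u^\top c)^2\ge T\|\xi\|^2/K$. Since $u^\top c=\xi^\top c+x$, we also have $x^2\le2\mathbb E(u^\top c)^2+K\|\xi\|^2$. Together these give $\|u\|^2\le(K/T)\,\mathbb E(u^\top c)^2$.

By (15), each row of $I+N$ is constant up to $O(T)$. Its $p$th diagonal entry is $1-a_p$, which gives the formula for $N$. Summing column $p$ gives $\Lambda\mathbb E\theta_p\le P-1+O(T)\le P$. Condition (2) now gives $\mu_m(c_p<0)\le\frac12$. ∎

**Proof of Proposition 5.** Put $A=W-w_1^\star\mathbf 1^\top$, so that $Ac=Wc-w_1^\star$. Strong convexity and (12) give

$$\frac TK\|A\|^2\le\mathbb E\|Ac\|^2\le\mathbb E\,g^\top Ac\le KT^2\|A\|.\qquad∎$$

### A.3 Proof of Proposition 3

Let $\bar g_m=\nabla\ell_m(Ws_m)$, and let $\gamma=\max_m\|\bar g_m\|$ be attained by task $k$. Strong convexity gives $\|Ws_m-w_m^\star\|\le\gamma$. By (11), it suffices to prove $\gamma^2\le KT$. We may assume $\gamma\ge2\sqrt T$. Note also that, by (11), $g-\bar g_m$ has $L^4(\mu_m)$ norm at most $K\sqrt T$.

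**Step 1: a large error forces small gate variance on every task.** Put $v=\bar g_k/\gamma$ and use the direction $A=vu^\top$ in (5). Stability and (12) give

$$\operatorname{Var}_k\big((v^\top g)(u^\top c)\big)\le KT\,\mathbb E(u^\top c)^2 .$$

Write $v^\top g=\gamma+v^\top(g-\bar g_k)$. By Hölder's inequality and moment comparison,

$$\mathbb E_k\big[(v^\top(g-\bar g_k))^2(u^\top c)^2\big]\le KT\,\mathbb E(u^\top c)^2 .$$

Therefore $\gamma^2\operatorname{Var}_k(u^\top c)\le KT\,\mathbb E(u^\top c)^2$.

Next apply (9) for task $k$ with $\xi=c'-s_m$, and average over $c'\sim\mu_m$. By (11) and (12), this gives $\operatorname{Var}_m(u^\top c)\le K\operatorname{Var}_k(u^\top c)$. Thus, for some $K_1\le K$,

$$\gamma^2\operatorname{Var}_m(u^\top c)\le K_1T\,\mathbb E(u^\top c)^2\qquad\text{for all }m\text{ and }u\in\mathbb R^P. \tag{16}$$

**Step 2: the case $M\le P$.** We may assume $\gamma^2\ge2K_1T$. Splitting second moments into means and variances, (16) gives

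$$\mathbb E(u^\top c)^2\le2\sum_m\pi_m(u^\top s_m)^2 .$$

The map $u\mapsto(u^\top s_m)_m$ from $\mathbb R^P$ to $\mathbb R^M$ is therefore injective, and hence onto. Choose $u$ with $u^\top s_k=1$ and $u^\top s_m=0$ for $m\ne k$. Then $\mathbb E(u^\top c)^2\le2$, and $\|u\|\le K/\sqrt T$ by (12). Consequently,

$$\pi_k\bar g_k=\mathbb E[gc^\top]u-\mathbb E\big[(g-\bar g_m)\,u^\top c\big]=O(\sqrt T).$$

**Step 3: squared losses.** Suppose the teachers lie in $w_1^\star+\mathcal V$, with $\dim\mathcal V\le P-1$. Let $Q$ project onto $\mathcal V^\perp$, and put $A=Q(W-w_1^\star\mathbf 1^\top)$. Then $Qg=Ac$, so $A\,\mathbb E[cc^\top]=O(T^2)$, and $A=O(T)$ by (12). In particular, $QW\Pi=O(T)$ and $Q\bar g_k=O(T)$. Thus $v'=(I-Q)\bar g_k\in\mathcal V$ has norm at least $\sqrt T$.

The space $\mathcal V\cap v'^\perp$ has dimension at most $P-2$. There is therefore a unit vector $\xi\in\mathcal H_0$ with $W\xi$ orthogonal to it. For squared losses $\bar g_k=\mathbb E_kg$, so (7) with $f=1$ gives $\bar g_k^\top W\xi=O(T)$. Hence $v'^\top W\xi=O(T)$. Adding the components of $W\xi$ along $v'$ and $\mathcal V^\perp$ gives $\|W\xi\|\le K\sqrt T$.

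By (9), $\operatorname{Var}_k(\xi^\top c)\ge1/K$. Substituting $u=\xi$ in (16) gives $\gamma^2\le KT$. ∎

### A.4 Proof of Proposition 4

Put $\epsilon=\sqrt T$ and $S=[s_1,\dots,s_P]$. Then $\mathbf 1^\top S=\mathbf 1^\top$ and $S=O(1)$. Proposition 3 gives $WS=Y+O(\epsilon)$.

**Step 1: the gates concentrate.** On $\mathcal H_0$ we have $\|WS\xi\|\ge\|\xi\|/(2\Gamma)$. So $S$ maps $\mathcal H_0$ bijectively onto itself. Since $W$ and $S$ are $O(1)$, both $\|S\xi\|$ and $\|W\xi\|$ are at least $\|\xi\|/K$ on $\mathcal H_0$. Writing any vector as a multiple of $e_1$ plus an element of $\mathcal H_0$, and using $\mathbf 1^\top S=\mathbf 1^\top$, gives $S^{-1}=O(1)$.

We have $c-Sz_m\in\mathcal H_0$ and $WSz_m=w_m^\star+O(\epsilon)$. Proposition 3 and moment comparison therefore give

$$\big(\mathbb E_m\|c-Sz_m\|^4\big)^{1/4}\le K\epsilon. \tag{17}$$

As $\mu_j(c_p\ge0)\ge\frac12$, it follows that $S_{pj}\ge-K\epsilon$ for all $p,j$. In turn, $a=O(\epsilon)$.

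**Step 2: the inverse of $S$.** Let $b=\Lambda\sum_m\pi_mz_m\mathbb E_m\theta^\top$. Its entries lie in $[0,\Lambda]$. Equations (13) and (17) give

$$Sb=\mathbf 1\mathbf 1^\top-I+O(\epsilon).$$

On the diagonal, $\sum_jS_{pj}b_{jp}=O(\epsilon)$. Each summand is at least $-K\epsilon$, so each is $O(\epsilon)$.

Multiplying the display by $S^{-1}$ gives $S^{-1}=\nu\mathbf 1^\top-b+O(\epsilon)$, where $\nu=S^{-1}\mathbf 1$. The diagonal of $S^{-1}S=I$ then gives $\nu_j=1+O(\epsilon)$. In summary,

$$S_{pj}b_{jp}=O(\epsilon),\qquad(S^{-1})_{jp}=1-b_{jp}+O(\epsilon). \tag{18}$$

**Step 3: a shared path allows the simplex to shrink.** Put $\delta=\epsilon^{1/3}$. Suppose for contradiction that $S_{pi},S_{pj}\ge\delta$ for some $i\ne j$. Define

$$E=(e_p-s_i)e_i^\top-(e_p-s_j)e_j^\top,\qquad X=ES^{-1}.$$

Then $\mathbf 1^\top X=0$ and $X=O(1)$. Only columns $i$ and $j$ of $S^{-1}E$ are nonzero. By (18), its principal block on these indices is

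$$\begin{pmatrix}(S^{-1})_{ip}-1&-(S^{-1})_{ip}\\(S^{-1})_{jp}&1-(S^{-1})_{jp}\end{pmatrix}=\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\epsilon/\delta).$$

Hence $\operatorname{tr}X^2=-2+O(\epsilon/\delta)$.

For small $\beta$, let $W_\beta=W(I+\beta X)^{-1}$. The map $I+\beta X$ preserves $\mathcal H$ and has Jacobian $\det(I+\beta X)$ there. Changing variables gives

$$Z_m(W_\beta)=Z_m(W)\,\det(I+\beta X)\;\mathbb E_me^{h(c)-h(c+\beta Xc)} .$$

Write $F(\beta)=-\sum_m\pi_m\log Z_m(W_\beta)$. By Jensen's inequality,

$$F(\beta)+F(-\beta)-2F(0)\le-\log\det(I-\beta^2X^2)+\mathbb E\big[h(c+\beta Xc)+h(c-\beta Xc)-2h(c)\big]. \tag{19}$$

The first term on the right is $\beta^2\operatorname{tr}X^2+o(\beta^2)$.

**Step 4: the hinge offers little resistance.** Fix a task $m$ and a coordinate $q$, and put $\rho=(\|c-Sz_m\|^2+\epsilon^2)^{1/2}$. Every entry of $E$ satisfies $|E_{ql}|\le K|S_{ql}|/\delta$. Also $|S_{ql}|\le S_{ql}+K\epsilon$, $z_m\ge0$ and $Xc=Ez_m+X(c-Sz_m)$. So, for some $K_2\le K$,

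$$|(Xc)_q|\le K_2(|c_q|+\rho)/\delta .$$

Put $r=2K_2|\beta|/\delta$, and take $\beta\neq0$ small enough that $r\le1$. Coordinate $q$ contributes to the bracket in (19) the amount

$$\Lambda\max\big(0,\ |\beta(Xc)_q|-|c_q|\big)\le\Lambda r\rho\,\mathbf 1\{|c_q|<r\rho\}.$$

Choose $\xi=e_q-e_{q'}$ with $q'\ne q$. Let $f=\rho^2\psi(c_q/(r\rho))$, where $\psi$ clips its argument to $[-1,1]$. Since $|\partial_\xi\rho|\le\sqrt2$,

$$\partial_\xi f\ge\frac\rho r\,\mathbf 1\{|c_q|<r\rho\}-3\sqrt2\,\rho .$$

Equations (7), (8) and (17) now give

$$\frac1r\,\mathbb E_m\big[\rho\,\mathbf 1\{|c_q|<r\rho\}\big]\le3\sqrt2\,\mathbb E_m\rho+\big(\mathbb E_m\rho^4\big)^{1/2}\big(\mathbb E_m(\partial_\xi U_m)^2\big)^{1/2}\le K\epsilon .$$

The expectation in (19) is therefore at most $K\beta^2\epsilon/\delta^2$. Letting $\beta\to0$ gives $F''(0)\le-2+K\epsilon^{1/3}\le-1$.

On the other hand, $W_\beta$ and its first two derivatives are $O(1)$ at $\beta=0$. Stability and $\omega\le T^2$ thus give $TF''(0)\ge-KT^2$. This is a contradiction.

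**Step 5: $S$ is nearly a permutation.** Each row of $S$ has at most one entry of size at least $\delta$. Each column sums to one, so it has an entry of size at least $1/P\ge\delta$. These entries form a permutation pattern, and all others lie in $[-K\epsilon,\delta)$.

After relabeling the paths, $S=I+O(\delta)$ and $S^{-1}=I+O(\delta)$. The second part of (18) gives $b_{jp}\ge\frac12$ for $j\ne p$. The first part then gives $S_{pj}=O(\epsilon)$. Thus $S=I+O(\epsilon)$ and $W=Y+O(\epsilon)$, and (17) finishes the proof. ∎

## B Proof of Proposition 2

Rescale time so that $\tau_w=1$, and put $\eta=\sigma^{24}$. Then $\tau_B\le\eta$ and $\tau_c\le\eta\tau_B\le\eta^2$. By (11) and moment comparison, every fixed moment of $\mu_m$ is moderate in $W$. The first four derivatives of $\mathcal F$ are therefore moderate. So are $\bar f_m$ and its gradient.

### B.1 Weights and gates have bounded moments

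Convexity gives $-g^\top Wc\le\ell_m(0)$. For $x=1+\|W\|^2$ and a fixed integer $n\ge1$, Itô's formula and Young's inequality bound the drift of $x^n$ by $L-\omega x^n$.

For $y=1+\|c-\bar c\|^2$, we have $h\ge\sqrt y-2$. By (10), the same two tools bound the drift of $y^n$ by

$$\frac T{\tau_c}\big(Lx^{2n-1}-y^{n-1/2}\big).$$

Localizing and integrating these inequalities excludes explosion. For each fixed $n$, it also gives

$$\sup_t\mathbf E\|W_t\|^n\le L,\qquad\langle\|c_t\|^n\rangle\le L. \tag{20}$$

The drift of $W$ is moderate. Jensen's inequality for the drift and Doob's inequality for the noise give, for $\tau\le1$,

$$\Big\langle\sup_{\max(0,t-\tau)\le s\le t}\|W_s-W_t\|^n\Big\rangle\le L\tau^{n/2}. \tag{21}$$

### B.2 The gates track their equilibrium

Put $\tau=\tau_c\eta^{-1/2}$. The times within $\tau$ of the start of a block form a fraction at most $M\eta^{1/2}$ of the horizon. By Cauchy–Schwarz and (20), they contribute at most $L\eta^{1/4}$ to the averages considered here.

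For any other time $t$, put $t'=t-\tau$. Let $\tilde c$ start from $c_{t'}$ and follow the gate equation with the same noise, but with the weights frozen at $W_{t'}$. The map $\nabla_c\mathcal L(W_{t'},\cdot)$ is monotone, so

$$\|c_t-\tilde c_t\|\le\frac1{\tau_c}\int_{t'}^t\big\|\nabla_c\mathcal L(W_s,c_s)-\nabla_c\mathcal L(W_{t'},c_s)\big\|\,ds .$$

The hinge terms cancel in the integrand. By (20), (21) and Hölder's inequality, each fixed time-averaged $L^n$ norm of this difference is at most $L\tau^{3/2}/\tau_c\le L\eta^{1/4}$. We may therefore replace $f_m(W_t,c_t)$ by $f_m(W_{t'},\tilde c_t)$ at an average cost of $L\eta^{1/4}$.

Condition on the past at time $t'$. Then $\tilde c$ is the Langevin diffusion for $U_m$, run for time $T\eta^{-1/2}$. By the mixing bound and Pinsker's inequality, its final law is within total variation $\eta^{1/4}$ of $\mu_m$, up to a factor moderate in $(W_{t'},c_{t'})$. For any two probability measures,

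$$\Big|\int f\,d\mu-\int f\,d\mu'\Big|^2\le2\,\mathrm{TV}(\mu,\mu')\int f^2\,d(\mu+\mu').$$

So we may replace $f_m(W_{t'},\tilde c_t)$ by $\bar f_m(W_{t'})$ at an average cost of $L\eta^{1/8}=L\sigma^3$.

Finally, replace $W_{t'}$ by the weights at the start of the round. Averaging over the round turns $\bar f_{m(t)}$ into $\sum_m\pi_m\bar f_m$. Then replace those weights by $W_t$. By (21), both replacements cost at most $L\tau_B^{1/2}$. This proves (6).

### B.3 Little time is spent near saddles

Define $\mathcal A\Phi=-\nabla\mathcal F\cdot\nabla\Phi+\sigma^2\Delta\Phi$. Suppose $\Phi(W)$ is $C^2$ with moderate first and second derivatives. Itô's formula, (6) and $1/t_*\le\sigma^3$ give

$$|\langle\mathcal A\Phi\rangle|\le L\sigma^3. \tag{22}$$

Taking $\Phi=\mathcal F$ yields

$$\langle\|\nabla\mathcal F\|^2\rangle\le L\sigma^2. \tag{23}$$

It remains to control negative curvature. Since $\nabla\mathcal F\cdot W\ge\omega\|W\|^2-K$, there is $L_0\le L$ such that $\|\nabla\mathcal F\|\ge1$ outside the ball of radius $L_0$. Let $\chi$ be a smooth cutoff equal to one on that ball and supported in its double. Put $H=\nabla^2\mathcal F$ and $\zeta=T^2$. Let $1\le L_1\le L$ bound $\|H\|$ on the double ball.

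Choose a smooth $\phi:\mathbb R\to[0,1]$ equal to one on $[-L_1,-\zeta]$ and supported in $[-2L_1,-\zeta/2]$, with its first four derivatives bounded by $L$. Define

$$V=\chi\,\phi(H)\nabla\mathcal F,\qquad\Phi=\big(\|V\|^2+\sigma^2\big)^{1/2}.$$

Write $\phi(H)=\int\hat\phi(s)e^{isH}ds$. The $j$th derivative of $H\mapsto e^{isH}$ has norm at most $|s|^j$, so $V$ is $C^2$ with derivatives bounded by $L$. Its Jacobian $V'$ satisfies

$$\|V'-\chi\,\phi(H)H\|\le L\|\nabla\mathcal F\|. \tag{24}$$

The vector $V$ lies in the spectral subspace where $H\le-\zeta/2$. Hence

$$-\nabla\mathcal F\cdot\nabla\Phi\ge-\frac{V^\top HV}\Phi-L\|\nabla\mathcal F\|^2\ge\frac{\zeta\|V\|^2}{2\Phi}-L\|\nabla\mathcal F\|^2 .$$

Direct differentiation also gives

$$\Delta\Phi=\frac{V\cdot\Delta V}\Phi+\frac{\|V'\|^2}\Phi-\frac{\|V'^\top V\|^2}{\Phi^3}\ge\frac{\sigma^2\|V'\|^2}{\Phi^3}-L .$$

Choose $\kappa\le\zeta/(1+L_0^2)$, with $1/\kappa\le L$, so that the right side of (24) is at most $\zeta/2$ whenever $\|\nabla\mathcal F\|\le\kappa$. Let

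$$\Omega=\{W:\|\nabla\mathcal F\|\le\kappa,\ \lambda_{\min}(H)<-\zeta\}.$$

On $\Omega$ we have $\chi=1$ and $\|V'\|\ge\zeta/2$. If $\|V\|\ge\sigma$, then $\zeta\|V\|^2/(2\Phi)\ge\zeta\sigma/3$. If $\|V\|<\sigma$, then $\sigma^4\|V'\|^2/\Phi^3\ge\zeta^2\sigma/12$. Thus, everywhere,

$$\mathcal A\Phi\ge\frac{\zeta^2\sigma}{12}\mathbf 1_\Omega-L\big(\|\nabla\mathcal F\|^2+\sigma^2\big).$$

The first two derivatives of $\sigma\Phi$ are bounded by $L$, so (22) gives $\langle\mathcal A\Phi\rangle\le L\sigma^2$. With (23), this implies $\langle\mathbf 1_\Omega\rangle\le L\sigma$.

Every point that is not stable lies in $\Omega$ or has $\|\nabla\mathcal F\|>\kappa$. By (23), the latter set has time-averaged probability at most $L\sigma^2$. ∎

## C Proof of Proposition 6

Take the teachers to be the standard basis. The function $\mathcal L_0$ is continuous and nonnegative. It vanishes exactly when $W=S^{-1}$ for an invertible nonnegative matrix $S$ with unit column sums. We first find a strict local minimum of $\|W\|^2$ on this zero set.

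Let $G$ be the incidence matrix of a projective plane of order $q$. Put $k=q+1$ and $J=\mathbf 1\mathbf 1^\top$. Each row and column of $G$ has $k$ ones, and $G^\top G=GG^\top=qI+J$. For $S=G/k$,

$$W=\frac{kG^\top-J}q,\qquad W^\top W=WW^\top=\frac{k^2}q\Pi+\frac JM .$$

Each student has $q+1$ entries equal to $1$ and $q^2$ entries equal to $-1/q$. Its squared norm is $q+2$, which gives the cosine bound.

A feasible perturbation $S+E$ has $\mathbf 1^\top E=0$, and $E\ge0$ off the support of $G$. In particular, $WE=(k/q)G^\top E$. Expanding the inverse gives

$$\|(S+E)^{-1}\|^2-\|W\|^2=\frac{k^2}q\Big[-\frac{2k}q\operatorname{tr}(G^\top E)+\|EW\|^2+\frac{2k^2}{q^2}\operatorname{tr}\big((G^\top E)^2\big)\Big]+o(\|E\|^2).$$

The quantity $-\operatorname{tr}(G^\top E)$ is the total mass of $E$ off the support. For small $E$, it dominates all quadratic terms involving those entries. It therefore suffices to show that the quadratic part is positive for nonzero $E$ supported on $G$.

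For such $E$, Cauchy–Schwarz gives $\|E\mathbf 1\|^2\le k\|E\|^2$. Hence

$$\|EW\|^2\ge\frac{k^2}q\Big(1-\frac kM\Big)\|E\|^2=\frac{k^2q}M\|E\|^2 .$$

Two distinct points lie on only one line, so a term $G_{pi}E_{pj}G_{p'j}E_{p'i}$ vanishes unless $p=p'$ or $i=j$. By inclusion-exclusion,

$$\operatorname{tr}\big((G^\top E)^2\big)=\|E\mathbf 1\|^2+\|\mathbf 1^\top E\|^2-\|E\|^2\ge-\|E\|^2 .$$

The quadratic part of the bracket is thus at least $k^2(q/M-2/q^2)\|E\|^2$. This is positive, because $q^3>2(q^2+q+1)$ for $q\ge3$.

Finally, take a closed ball around $W$ in which $W$ is the unique point of least norm in the zero set of $\mathcal L_0$. Minimize $\mathcal L_0+\frac\omega2\|\cdot\|^2$ over that ball. The minimizers have norm at most $\|W\|$ and satisfy $\mathcal L_0\le\frac\omega2\|W\|^2$. They therefore converge to $W$ as $\omega\downarrow0$. For small $\omega$ they lie in the interior of the ball, and so are local minima. ∎
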